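# Noisy-Label Calibration with Five Dependent Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration to a latent true label can be evaluated from noisy annotations when the annotators err independently. Experts with common training and language models with common data often do not. We let the annotations follow an Ising model given the true label, with unknown couplings of any sign and strength between every pair of annotators. Five annotators are necessary and sufficient to identify the expected calibration error (ECE) in each of two settings. In the first, the two classes share their couplings, and all noise parameters may vary arbitrarily with the prediction. In the second, the couplings are class-specific, and the noise does not vary with the prediction. Identification is global and needs no sparsity, known graph, or generic parameters. The first result follows from an exact criterion: an Ising model with one hidden spin is identifiable if and only if the log odds of that spin have at least five nonzero coefficients. In both settings, ECE estimation and recalibration attain the $n^{-1/3}$ rate of binning with clean labels.

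## 1 Introduction

A predictor is calibrated if the outcome occurs with frequency $z$ among examples that receive probability $z$. In medicine, crowdsourcing, and language-model evaluation, the outcome is often unavailable, and several imperfect annotators stand in for it. Hanada and Futami (2026) showed how to evaluate and improve calibration from such annotations. They estimate the noise by the models of Hui and Walter (1980) and Dawid and Skene (1979), and then correct the labels. Their analysis assumes that annotators are independent given the true label and that error rates do not depend on the prediction. They list both assumptions as limitations.

Dependence biases estimated error rates (Vacek, 1985), and the data may not reveal which dependence model is correct (Albert and Dodd, 2004). Under unrestricted dependence, the annotations say nothing about the prevalence, even if the likelihood ratio is monotone (Chen et al., 2026). A standard intermediate model is the Ising model, which allows a coupling between each pair of annotators. Balasubramanian et al. (2026) fit it to panels of six language-model judges, with both shared and class-specific couplings.

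Whether such a fit determines the latent label is not evident. The couplings alone can reproduce all pairwise agreement rates, and no pair of annotators need be independent given the label and the other annotations. We show that higher-order agreement patterns still determine the label, and we find how many annotators this takes.

**Table 1.** Least $K_0$ such that every panel of $K\ge K_0$ positively oriented annotators (Definition 1) identifies ECE. The first row is classical. The last entry is a lower bound only.

| Dependence given the label | Score-invariant noise | Score-dependent noise |
|---|---|---|
| None | 2 | 3 |
| Arbitrary shared couplings | 3 | **5** |
| Arbitrary class-specific couplings | **5** | at least 6 |

This paper makes three contributions.

1. **Identification.** For shared couplings, we characterize the identifiable parameters exactly (Theorem 1). This removes both assumptions above at once. For class-specific couplings, we identify the model from five annotators and variation in the score (Theorem 2).
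2. **Sharpness.** Four annotators fail in either setting. With four, a perfectly calibrated predictor can be indistinguishable from one whose probabilities are reversed (Proposition 2).
3. **Estimation and recalibration.** The inverse maps are Lipschitz, which yields ECE and recalibration guarantees (Theorem 3; Proposition 4). We also find the minimax sample size for weak annotators (Proposition 3).

**Related work.** Allman et al. (2009) identify latent classes from three conditionally independent blocks. Stanghellini and Vantaggi (2013) characterize local identification of graphical models with one hidden binary variable through their missing edges. Weak-supervision methods use a known or sparse dependence graph (Ratner et al., 2019; Varma et al., 2019), and Anandkumar et al. (2012) require sparse separators. None of these conditions holds on the complete graph.

For mixtures of Ising models, Montúfar and Morton (2017) compute dimensions, and Miao et al. (2023) give conditions for local identifiability. Such results leave room for distant solutions and exceptional parameters, which our theorems exclude.

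Variation in mixture weights identifies the line through two components (Henry et al., 2014). Theorem 2 starts from this fact and shows that the line contains no third Ising law. The elimination step in Theorem 1 is a discrete relative of Lindsay's (1989) determinant method for Gaussian mixtures with unknown common variance. The passage from channel error to calibration error follows Hanada and Futami (2026).

## 2 Preliminaries

**Notation.** Write $\sigma(t)=(1+e^{-t})^{-1}$, and let $\|\cdot\|$ be the Euclidean norm. A function on $\{-1,1\}^K$ is *quadratic* if its multilinear expansion has degree at most two. An *Ising law* is a strictly positive probability mass function with quadratic logarithm. Its degree-two coefficients are its *couplings*. For $w=(w_0,\dots,w_K)$, put $w\cdot s=w_0+\sum_{j=1}^Kw_js_j$.

### 2.1 Calibration in binary classification

Let $Y\in\{0,1\}$ be the true label, and let $Z=f(X)\in[0,1]$ be the score of a fixed predictor. Set
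$$m(z)=P(Y=1\mid Z=z),\qquad \operatorname{ECE}(f)=\mathbb E|m(Z)-Z|.$$

### 2.2 Dependent annotators

We observe $Z$ and annotations $A\in\{-1,1\}^K$, where $+1$ is a positive answer. Let $P_{y,z}$ be the law of $A$ given $Y=y$ and $Z=z$. The observable response law is
$$R_z=(1-m(z))P_{0,z}+m(z)P_{1,z}.$$

**Assumption 1 (Pairwise dependence).** For almost every $z$, $0<m(z)<1$, and $P_{0,z},P_{1,z}$ are Ising laws.

We combine this with either one of the next two assumptions.

**Assumption 2 (Shared couplings).** For almost every $z$, $P_{0,z}$ and $P_{1,z}$ have the same couplings.

**Assumption 3 (Score-invariant noise).** The laws $P_{y,z}=P_y$ do not depend on $z$, and $m(Z)$ is not almost surely constant.

Under Assumptions 1 and 2, the law of $(Y,A)$ at a given score is
$$p_\theta(y,s)\propto\exp\{H(s)+(2y-1)\,w\cdot s\},\qquad \theta=(w,H),$$
where $H$ is quadratic with no constant term. This is a general Ising model on $K+1$ spins, one of which is hidden. Its response law and posterior are
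$$R_\theta(s)\propto e^{H(s)}\cosh(w\cdot s),\qquad p_\theta(Y=1\mid A=s)=\sigma(2w\cdot s).\tag{1}$$

**Definition 1 (Relevance and orientation).** At score $z$, annotator $j$ is *relevant* if $P_{1,z}(s)/P_{0,z}(s)$ depends on $s_j$. It is *positively oriented* if this ratio strictly increases in $s_j$ for all values of the other coordinates.

For independent annotators, positive orientation says that the true-positive rate exceeds the false-positive rate. Some orientation is needed to distinguish $Y$ from $1-Y$.

## 3 Channel Identification

### 3.1 Shared couplings

**Theorem 1 (Exact criterion).** For every $K\ge1$ and $\theta=(w,H)$, the following are equivalent.

1. $R_{\theta'}=R_\theta$ implies $\theta'=(w,H)$ or $\theta'=(-w,H)$.
2. At least five of $w_0,w_1,\dots,w_K$ are nonzero.

Appendix B proves the theorem. The competing parameter $\theta'$ is unrestricted, and the relevant annotators need not be known. Applying the theorem at each score, with $m(z)=\sum_sR_z(s)\sigma(2w(z)\cdot s)$, gives the following.

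**Corollary 1 (Score-dependent noise).** Consider the models that satisfy Assumptions 1 and 2 and have annotator 1 positively oriented at almost every score. If the true model has at least five relevant annotators at almost every score, then the law of $(Z,A)$ determines the law of $(Z,Y,A)$, and hence $\operatorname{ECE}(f)$.

**Why five annotations suffice.** Compare two models with the same response law. After a normalization of signs, we show that their coupling differences have opposite signs on any two disjoint pairs of spins. With five spins, the pairs $12,34,15,23,45$ form an odd cycle of disjoint pairs, so every difference vanishes. With four spins, there is no such cycle.

### 3.2 Class-specific couplings

**Theorem 2 (Identification from score variation).** Let $P_0,P_1$ be Ising laws for which annotator 1 is positively oriented and at least five annotators, including annotator 1, are relevant. Then the line $\{(1-t)P_0+tP_1:t\in\mathbb R\}$ contains no other Ising law.

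Consequently, if the true model satisfies Assumptions 1 and 3 with these laws, then it is determined by the law of $(Z,A)$ among all models satisfying those assumptions, up to exchanging the two labels.

Appendix C proves the theorem. The inverse is explicit. Two score groups with different prevalences determine the line. A positive law is Ising exactly when, on every three-dimensional face, its products over the even and the odd vertices agree. Along the line these are polynomial equations of degree at most four, and $P_0,P_1$ are the only positive laws that solve all of them.

### 3.3 Sharpness

Imposing both restrictions makes the problem easier. Identification then comes from the logistic form of the posterior, much as in regression with a misclassified response (Hausman et al., 1998).

**Proposition 1 (Both restrictions).** Among models satisfying Assumptions 1–3, one with at least three relevant annotators is identified up to exchanging the labels.

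**Proposition 2 (Non-identification).** In each case below, there are two models with the same law of $(Z,A)$ and with every annotator positively oriented, such that $\operatorname{ECE}(f)=0$ in one and $\operatorname{ECE}(f)>0$ in the other.

- (a) $K=4$, under Assumptions 1 and 2. For any $\epsilon\in(0,1/2)$, one can take $Z$ uniform on $[\epsilon,1-\epsilon]$, with $m(z)=z$ in one model and $m(z)=1-z$ in the other.
- (b) $K=4$, under Assumptions 1 and 3.
- (c) $K=2$, under Assumptions 1–3.
- (d) $K=5$, under Assumption 1 alone.

Appendix D proves both propositions, which complete Table 1.

## 4 Calibration Estimation

Let $\mathcal D_{\rm ch}$ and $\mathcal D_{\rm ev}$ be independent i.i.d. samples of $(Z,A)$, of sizes $n_{\rm ch}$ and $n_{\rm ev}$. For a score group $g$, let $\widehat R_g$ be its empirical response law in $\mathcal D_{\rm ch}$, or the uniform law if the group is empty. All minimizers below are chosen measurably.

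**Setting I (Score-dependent noise).** Assumptions 1 and 2 hold, and $z\mapsto R_z$ is Lipschitz. The parameter $\theta(z)$ lies in a known compact set $\Theta$, on which annotator 1 is positively oriented and at least five annotators are relevant. Use $L=\lceil n_{\rm ch}^{1/3}\rceil$ equal-width groups. In each group, minimize $\|\widehat R_g-R_\theta\|$ over $\Theta$. Put $\varepsilon_{\rm ch}=n_{\rm ch}^{-1/3}$.

**Setting II (Class-specific couplings).** Assumptions 1 and 3 hold. Two fixed score groups of positive probability have prevalences $\mu_0,\mu_1$. The parameter $\theta=(P_0,P_1,\mu_0,\mu_1)$ lies in a known compact set $\Theta$, on which $\mu_0\ne\mu_1$ and the hypotheses of Theorem 2 hold. Ising laws are parametrized by their nonconstant coefficients. Let $R_\theta$ be the pair of group response laws, and minimize $\|(\widehat R_0,\widehat R_1)-R_\theta\|$ over $\Theta$. Put $\varepsilon_{\rm ch}=n_{\rm ch}^{-1/2}$.

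Constants $C$ may depend on $K$, $\Theta$, the Lipschitz constants, and the two group probabilities in Setting II.

**Lemma 1 (Stable inversion).** In either setting, $\|\theta-\theta'\|\le C\|R_\theta-R_{\theta'}\|$ for all $\theta,\theta'\in\Theta$.

Each fit gives estimates $\widehat P_{y,z}$. Let $\widehat D_z=\widehat P_{1,z}-\widehat P_{0,z}$, and let $e_s$ be the point mass at $s$. Define the corrected label
$$\widehat U(z,s)=\langle e_s-\widehat P_{0,z},\widehat D_z\rangle/\|\widehat D_z\|^2.$$
With $M$ equal-width bins $B_\ell$, insert it into the noise-corrected estimator of Hanada and Futami (2026):
$$\widehat{\operatorname{ECE}}=\sum_{\ell=1}^M\Big|\frac1{n_{\rm ev}}\sum_{i=1}^{n_{\rm ev}}\big(\widehat U(Z_i,A_i)-Z_i\big)\mathbf 1(Z_i\in B_\ell)\Big|.$$

**Theorem 3 (ECE estimation).** In Setting I, and in Setting II with Lipschitz $m$,
$$\mathbb E\big|\widehat{\operatorname{ECE}}-\operatorname{ECE}(f)\big|\le C\Big(M^{-1}+\sqrt{M/n_{\rm ev}}+\varepsilon_{\rm ch}\Big).$$
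For $n_{\rm ch}\asymp n_{\rm ev}\asymp n$ and $M\asymp n^{1/3}$, the error is $O(n^{-1/3})$.

This is the order that Hanada and Futami obtain for independent annotators with score-invariant noise. Weak annotators make the problem harder, and the next result quantifies this at a single score value.

**Proposition 3 (Weak annotators).** Let $K=5$. Let $\Theta_\delta$ consist of the parameters in Eq. (1) with $|w_0|\le1$, $\delta\le w_j\le2\delta$ for $j\ge1$, and all coefficients of $H$ in $[-1,1]$. Put $\mu_\theta=p_\theta(Y=1)$. There is an absolute $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $n$ independent draws from $R_\theta$,
$$\inf_{\widehat\mu}\sup_{\theta\in\Theta_\delta}\mathbb E|\widehat\mu-\mu_\theta|\asymp\min\{1,\delta^{-4}n^{-1/2}\},$$
with absolute constants.

Appendix E proves the results of this section.

## 5 Recalibration

Take a further independent sample of size $n_{\rm rec}$ and $J$ fixed score bins. On each bin, let $\widehat g$ be the average corrected label, projected onto $[0,1]$. On an empty bin, set $\widehat g=1/2$.

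**Proposition 4 (Histogram recalibration).** In either setting,
$$\mathbb E\operatorname{ECE}(\widehat g\circ f)\le C\big(\sqrt{J/n_{\rm rec}}+\varepsilon_{\rm ch}\big).$$
If $m$ is Lipschitz, $n_{\rm ch}\asymp n_{\rm rec}\asymp n$, and there are $J\asymp n^{1/3}$ equal-width bins, then also $\mathbb E|\widehat g(Z)-m(Z)|=O(n^{-1/3})$.

Appendix E contains the proof.

## 6 Conclusion and Limitations

With five annotators, calibration can be evaluated under unknown pairwise dependence if the couplings are shared between classes or the noise is shared between scores. The number five cannot be lowered in either case.

We have not determined the threshold when both restrictions are dropped. Proposition 2 shows only that five annotators are then too few. The results concern binary labels and strictly positive pairwise models. The constants in Theorem 3 are not explicit, and the estimators require global minimization in a dimension that grows with $K$.

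# Supplementary Material

## A Notation

Let $\varphi$ be smooth on an interval containing all values of $w\cdot s$. By the fundamental theorem of calculus, the coefficient of $\prod_{j\in S}s_j$ in $\varphi(w\cdot s)$ is
$$\Big(\prod_{j\in S}w_j\Big)\,\mathbb E\,\varphi^{(|S|)}(w\cdot\xi).\tag{A.1}$$
Here the $\xi_j$ are independent, uniform on $[-1,1]$ for $j\in S$, and uniform on $\{-1,1\}$ otherwise.

We also use Chebyshev's association inequality. Two functions of one real random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

## B Shared Couplings: Statements and Proofs

**Lemma B.1.** Let $a,b\in\mathbb R^N$, where $a$ has at least five nonzero entries.

1. If $\log\cosh\langle b,s\rangle-\log\cosh\langle a,s\rangle$ is quadratic on $\{-1,1\}^N$, then $b=\pm a$.
2. If $\langle b,s\rangle\tanh\langle a,s\rangle$ is quadratic, then $b=0$.

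*Proof.* First let $N=5$. Changing the signs of spins, assume that every $a_j>0$. In either part, the quadratic function is even, so it equals
$$h(s)=h_0+\sum_{i<j}h_{ij}s_is_j.$$
Fix a pair $\{i,j\}$. Let $k,l$ range over the three other indices, and define
$$c=\sum_ka_ks_k,\qquad x=\cosh2c,\qquad \bar h=h_0+\sum_{k<l}h_{kl}s_ks_l,$$
$$p=\cosh2(a_i+a_j),\qquad q=\cosh2(a_i-a_j).$$
Primed symbols denote the same expressions with $b$ in place of $a$. Note that $p-q=2\sinh(2a_i)\sinh(2a_j)>0$.

*Part 1.* Multiply the identities $\cosh\langle b,s\rangle=e^{h(s)}\cosh\langle a,s\rangle$ at the two points with $s_i=s_j$, and then at the two points with $s_i=-s_j$. Since $2\cosh(c+t)\cosh(c-t)=\cosh2c+\cosh2t$, we obtain
$$x'+p'=e^{2\bar h+2h_{ij}}(x+p),\qquad x'+q'=e^{2\bar h-2h_{ij}}(x+q).\tag{B.1}$$

*Signs of $b$.* Dividing these equations gives
$$1+\frac{p'-q'}{x'+q'}=e^{4h_{ij}}\Big(1+\frac{p-q}{x+q}\Big).$$
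The right side is not constant, so $p'\ne q'$. This holds for all pairs, and hence no entry of $b$ vanishes.

If $b_ib_j>0$, the two sides are strictly decreasing in $x'$ and $x$, respectively. Then $x'$ and $x$ have the same maximizers, so the other three entries of $b$ have a common sign. Some three entries of $b$ share a sign. Taking two of them as $\{i,j\}$ shows that all five do. Replacing $b$ by $-b$ if necessary, assume that every $b_j>0$.

*The odd cycle.* Eliminating $x$, or $x'$, from Eq. (B.1) gives constants $\alpha,\alpha'$ with
$$(p-q)e^{2\bar h}=\alpha'-2\sinh(2h_{ij})\cosh2c',$$
$$(p'-q')e^{-2\bar h}=\alpha+2\sinh(2h_{ij})\cosh2c.$$
For $\beta>0$, the function $t\mapsto\log(\alpha-\beta\cosh2t)$ has negative second derivative on its domain, which is an interval.

If $h_{ij}>0$, the first equation and Eq. (A.1) therefore give $h_{kl}<0$. If $h_{ij}<0$, the second gives $h_{kl}>0$. If $h_{ij}=0$, then $\bar h$ is constant. Thus
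$$\operatorname{sgn}h_{kl}=-\operatorname{sgn}h_{ij}\quad\text{whenever }\{i,j\}\cap\{k,l\}=\emptyset.\tag{B.2}$$
Following the cycle $12,34,15,23,45,12$ gives $\operatorname{sgn}h_{12}=-\operatorname{sgn}h_{12}$. By symmetry, every $h_{ij}$ is zero.

*Conclusion.* We now have
$$e^{\langle b,s\rangle}+e^{-\langle b,s\rangle}=e^{h_0}\big(e^{\langle a,s\rangle}+e^{-\langle a,s\rangle}\big).$$
Multiply by $s_is_je^{a_is_i+b_js_j}$ and sum over $s_i,s_j$. The terms $e^{-\langle a,s\rangle}$ and $e^{-\langle b,s\rangle}$ contribute zero, leaving
$$\sinh(a_i+b_i)\sinh(2b_j)\,e^{c'}=e^{h_0}\sinh(2a_i)\sinh(a_j+b_j)\,e^{c}.$$
Hence $c'-c$ is constant, and $b_k=a_k$ for $k\notin\{i,j\}$. The pair was arbitrary, so $b=a$.

*Part 2.* Here $h$ is the derivative of $\log\cosh\langle a,s\rangle$ with respect to $a$ in direction $b$. Denote such derivatives by dots. The same product formulas give
$$\dot x+\dot p=(2\bar h+2h_{ij})(x+p),\qquad \dot x+\dot q=(2\bar h-2h_{ij})(x+q).$$
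Subtracting shows that $(p-q)\bar h+2h_{ij}\cosh2c$ is constant. Since $\cosh''>0$, Eq. (B.2) holds again, and so $h=h_0$. Equivalently,
$$(\langle b,s\rangle-h_0)e^{2\langle a,s\rangle}=\langle b,s\rangle+h_0.$$
Multiply by $s_is_j$, sum over $s_i,s_j$, and divide by $e^{2c}$. It follows that $c'\sinh(2a_i)\sinh(2a_j)$ is constant. Thus $b_k=0$ outside an arbitrary pair, and $b=0$.

*General $N$.* Let $I$ be the support of $a$, and take $T\subset I$ with $|T|=4$. For $k\notin T$, substitute $s_k=\eta_kt$ with a single new spin $t$. Choose $\eta_k=\operatorname{sgn}a_k$ on $I\setminus T$, and choose arbitrary signs off $I$. Quadratic functions remain quadratic, so the five-spin case gives
$$\Big(b_T,\sum_{k\notin T}\eta_kb_k\Big)=\epsilon\Big(a_T,\sum_{k\in I\setminus T}|a_k|\Big),$$
with $\epsilon=\pm1$ in part 1 and $\epsilon=0$ in part 2. Overlapping sets $T$ have the same $\epsilon$, so $b=\epsilon a$ on $I$. Then $\sum_{k\notin I}\eta_kb_k=0$ for all choices of signs, and $b$ vanishes off $I$. ∎

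**Proof of Theorem 1.** By Eq. (1), a vector $w'$ extends to a parameter with $R_{\theta'}=R_\theta$ exactly when $\log\cosh(w'\cdot s)-\log\cosh(w\cdot s)$ is quadratic. In that case $H'$ is determined by $w'$.

Introduce an extra spin $s_0$ and replace each $s_j$ by $s_0s_j$. The condition becomes the hypothesis of Lemma B.1(1) on $K+1$ spins, with $a=w$ and $b=w'$. Thus statement 2 implies statement 1.

For the converse, note that $\log\cosh\langle w,s\rangle$ is even in the $K+1$ spins. If $w$ has at most three nonzero entries, this function is quadratic. Any $w'\ne\pm w$ with at most three nonzero entries then gives the same response law.

If $w$ has four nonzero entries, the only term of degree above two is a multiple of the product of those four spins. Reversing the signs of two of the entries preserves this term and gives $w'\ne\pm w$. ∎

## C Class-Specific Couplings: Statements and Proofs

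In this appendix we recode each spin in $\{0,1\}$, which preserves degrees. Let $u(y)=u_0+\sum_{j=1}^4u_jy_j$ be positive on $\{0,1\}^4$, and call $u_1,\dots,u_4$ its *slopes*. For a triple $S$ with remaining index $l$, the third difference of $\varphi(u)$ in the directions $S$ is
$$\Big(\prod_{j\in S}u_j\Big)\int_{[0,1]^S}\varphi'''\Big(u_0+u_ly_l+\sum_{j\in S}u_jt_j\Big)dt.\tag{C.1}$$
Define $\psi_\lambda(t)=\log\sinh(t/\lambda)$ for $1\le\lambda<\infty$, and $\psi_\infty(t)=\log t$. Put $g_\lambda=\psi_\lambda'''$. We have
$$g_1(t)=\frac{2\cosh t}{\sinh^3t}=\sum_{n\ge1}8n^2e^{-2nt},\qquad g_\infty(t)=\frac2{t^3}=\int_0^\infty\xi^2e^{-t\xi}\,d\xi.$$
Thus every $g_\lambda$ is the Laplace transform of a positive measure on $(0,\infty)$. In particular, it is positive and log-convex.

**Lemma C.1 (Comparison).** Let $1<\lambda\le\infty$. Suppose $0<v_j\le u_j$ for $j=0,\dots,4$, with equality for some $j$. Then $\psi_\lambda(u)-\psi_1(v)$ is not quadratic.

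*Proof.* We first show that $r=g_1/g_\lambda$ decreases strictly from $r(0+)=1$. Differentiation gives
$$-\frac{t\,g_\lambda'(t)}{g_\lambda(t)}=\chi(2t/\lambda),\qquad \chi(x)=\frac{x(2+\cosh x)}{\sinh x},\qquad \chi(0)=3.$$
For $x>0$,
$$\chi'(x)\sinh^2x=2\sinh x+\sinh x\cosh x-2x\cosh x-x=\sum_{k\ge2}\frac{4^k-4k}{(2k+1)!}x^{2k+1}>0.$$
Hence $tr'(t)/r(t)=\chi(2t/\lambda)-\chi(2t)<0$. Also $g_\lambda(t)\sim2t^{-3}$ at zero for every $\lambda$, which gives $r(0+)=1$.

For a triple $S$, write
$$I(g,u;x)=\int_{\prod_{j\in S}[0,u_j]}g\Big(u_0+x+\sum_{j\in S}t_j\Big)dt.$$
If $u_0=v_0$, then $g_1<g_\lambda$ and $v_j\le u_j$ give $I(g_1,v;0)<I(g_\lambda,u;0)$. A third difference is therefore nonzero.

Otherwise $u_l=v_l=\omega$ for some $l\ge1$. Let $S$ be the remaining triple. If the function were quadratic, we would have $I(g_1,v;x)=I(g_\lambda,u;x)$ for $x\in\{0,\omega\}$. We show instead that
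$$\frac{I(g_1,v;\omega)}{I(g_1,v;0)}<\frac{I(g_\lambda,v;\omega)}{I(g_\lambda,v;0)}\le\frac{I(g_\lambda,u;\omega)}{I(g_\lambda,u;0)}.\tag{C.2}$$

For the first inequality, let $T=v_0+\sum_{j\in S}t_j$, where $t$ has density proportional to $g_\lambda(T)$ on $\prod_{j\in S}[0,v_j]$. By log-convexity, $\rho(T)=g_\lambda(T+\omega)/g_\lambda(T)$ is nondecreasing in $T$. The association inequality gives
$$\mathbb E[r(T+\omega)\rho(T)]<\mathbb E[r(T)\rho(T)]\le\mathbb E[r(T)]\,\mathbb E[\rho(T)].$$
Division by $\mathbb E[r(T)]$ yields the first inequality.

For the second, write $g_\lambda(t)=\int e^{-t\xi}\nu(d\xi)$. Then $I(g_\lambda,u;x)=\int e^{-x\xi}\nu_u(d\xi)$, where
$$\nu_u(d\xi)=e^{-u_0\xi}\prod_{j\in S}\frac{1-e^{-u_j\xi}}{\xi}\,\nu(d\xi).$$
The density $d\nu_u/d\nu_v$ is nonincreasing in $\xi$. Indeed, $u_0\ge v_0$, and $\partial_\xi\log(1-e^{-t\xi})=t/(e^{t\xi}-1)$ decreases in $t$. Since $e^{-\omega\xi}$ also decreases in $\xi$, the association inequality under the normalized measure $\nu_v$ completes Eq. (C.2). ∎

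**Lemma C.2 (Signs).** Consider finitely many vectors in $\mathbb R^4$. Suppose that, on each triple of coordinates, their products have the same sign in $\{-1,0,1\}$. Suppose also that no coordinate vanishes in all the vectors, and that some vector has at least three nonzero entries. Then all entries are nonzero, and all the vectors have the same sign pattern.

*Proof.* All the vectors are nonzero on one triple. Some vector is also nonzero in the fourth coordinate. Its four triple products are nonzero, so no vector has a zero entry. For any two vectors, the coordinatewise sign ratios have product $1$ on every triple. The ratios are therefore equal, and their common value has cube $1$. ∎

**Lemma C.3.** Let $V>0$ on $\{0,1\}^K$ be strictly increasing in the first coordinate and depend on at least five coordinates. Suppose $\log V$ is quadratic.

1. If $V<1$, then $\log(1-V)$ is not quadratic.
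2. $V$ is not quadratic.

*Proof.* Write $V_0(y)=V(0,y)$ and $V_1(y)=V(1,y)$. The function $a=\frac12\log(V_1/V_0)$ is positive and affine.

*Part 1.* Suppose $\log(1-V)$ is quadratic. Then
$$b=\tfrac12\log\frac{1-V_0}{1-V_1}\qquad\text{and}\qquad c=a+b$$
are also positive and affine. Direct calculation gives
$$\frac{V_1-V_0}2=\sqrt{V_0V_1}\,\sinh a=\sqrt{(1-V_0)(1-V_1)}\,\sinh b=\sqrt{V_0V_1(1-V_0)(1-V_1)}\,\sinh c.$$
Hence $\psi_1(a),\psi_1(b),\psi_1(c)$ differ by quadratic functions.

The equation $V_0e^{2a}+(1-V_0)e^{-2b}=1$ determines $V_0$, and then $V_1$, from $(a,b)$. Thus $(a_j,b_j)\ne(0,0)$ for every coordinate of $y$ on which $V$ depends. Retain four such coordinates and fix the others. This leaves the retained slopes unchanged.

For each retained $j$, at least two of $a_j,b_j,c_j$ are nonzero. There are at least eight nonzero slopes in total, so one of the three functions has at least three. By Eq. (C.1) and $g_1>0$, the triple products of the slopes have the same signs. Lemma C.2 now applies. Replacing some $y_j$ by $1-y_j$, we may assume that all slopes are positive. The constant terms are values of $a,b,c$, so they are positive too.

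Let $\lambda=\max_{0\le j\le4}c_j/a_j>1$, $u=\lambda a$, and $v=c$. These satisfy the hypotheses of Lemma C.1. But $\psi_\lambda(u)-\psi_1(v)=\psi_1(a)-\psi_1(c)$ is quadratic, a contradiction.

*Part 2.* Suppose $V$ is quadratic. Now let $b=V_1-V_0$, which is positive and affine. We have
$$b=2\sqrt{V_0V_1}\,\sinh a,\qquad V_0=\frac{b}{e^{2a}-1}.$$
Thus $\log b-\psi_1(a)$ is quadratic, and we may again retain four coordinates with $(a_j,b_j)\ne(0,0)$.

If $a$ or $b$ has at least three nonzero slopes, Lemma C.2 again lets us take all coefficients positive. Put $u=(\max_{0\le j\le4}a_j/b_j)\,b$ and $v=a$. Lemma C.1 with $\lambda=\infty$ gives a contradiction.

Otherwise $a$ and $b$ depend on complementary pairs of coordinates. The function $1/(e^{2t}-1)$ has positive second derivative for $t>0$, so $1/(e^{2a}-1)$ has degree two. Then $V_0$ has degree three, again a contradiction. ∎

**Proof of Theorem 2.** Write $P_t=(1-t)P_0+tP_1$. Suppose that $P_{t_1},P_{t_2},P_{t_3}$ are Ising laws with $t_1<t_2<t_3$. Then $P_{t_2}=(1-\tau)P_{t_1}+\tau P_{t_3}$ for some $\tau\in(0,1)$. Let $V=\tau P_{t_3}/P_{t_2}$. Both $V$ and $1-V=(1-\tau)P_{t_1}/P_{t_2}$ are positive with quadratic logarithms.

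With $o=P_1/P_0$,
$$V=\tau\,\frac{1-t_3+t_3o}{1-t_2+t_2o}.$$
The denominator is positive on the convex hull of the values of $o$, and the derivative in $o$ has the sign of $t_3-t_2$. So $V$ is a strictly increasing function of $o$. It therefore increases strictly in the first coordinate and depends on at least five coordinates. This contradicts Lemma C.3(1).

Under Assumption 3, the laws $R_z$ span the line through $P_0$ and $P_1$. A competing model must have two distinct Ising components on this line. These are $P_0$ and $P_1$ in some order, and $R_z$ then determines $m(z)$. ∎

## D Sharpness: Proofs

**Proof of Proposition 1.** The components of a competing model are distinct points on the line through $P_0,P_1$. Its likelihood ratio is therefore $o'=\Phi(o)$, where $o=P_1/P_0$ and $\Phi$ is an invertible Möbius map. Both $\log o$ and $\log o'$ are affine.

Changing a relevant annotation from $-1$ to $1$ multiplies $o$ by a constant $t\ne1$ and $o'$ by a constant $t'$. Two other relevant annotators supply at least three distinct values $x$ with $\Phi(tx)=t'\Phi(x)$. This equation then holds identically, and $t'\ne1$. Hence $\Phi$ preserves the fixed-point set $\{0,\infty\}$. Each competing component is thus proportional, and so equal, to $P_0$ or $P_1$. ∎

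**Proof of Proposition 2.**

*(a)* Let $w=(0,T,1,1,1)$, $w'=(0,1,T,1,1)$, and $s^*=(1,-1,1,-1)$, with $T>1$. The even functions $\log\cosh(w\cdot s)$ and $\log\cosh(w'\cdot s)$ have the same coefficient of $s_1s_2s_3s_4$, so their difference is quadratic. Hence
$$R^\tau(s)\propto e^{\tau\langle s^*,s\rangle}\sqrt{\cosh(w\cdot s)\cosh(w'\cdot s)}$$
has the form in Eq. (1) for both $w$ and $w'$. Let $\mu(\tau)$ and $\mu'(\tau)$ be the two prevalences.

The permutation $(12)(34)$ gives $\mu'(\tau)=\mu(-\tau)$, and the map $s\mapsto-s$ gives $\mu(-\tau)=1-\mu(\tau)$. The function $\mu$ is continuous and tends to $\sigma(\pm2(T-1))$ as $\tau\to\pm\infty$. Take $T$ large enough that these limits lie outside $[\epsilon,1-\epsilon]$. At score $z$, use the least $\tau$ with $\mu(\tau)=z$.

*(b)* Let $u,v\in\{0,1,2\}$ count the positive answers among annotators $\{1,2\}$ and $\{3,4\}$. Choose $\rho\in(1,2)$ with
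$$(1+\rho^{-2})(1+\rho)^2=625/68.$$
This is possible because the left side equals $8$ at $\rho=1$ and $45/4$ at $\rho=2$. Define
$$\big(o(u,v)\big)_{u,v}=\begin{pmatrix}1/16&1/4&\rho^{-2}\\1/4&\rho&4\\\rho^{-2}&4&16\end{pmatrix}.$$
This function strictly increases in every annotation.

Taking third differences shows that a positive symmetric function $F(u,v)$ has quadratic logarithm exactly when $F(u,0)F(u,2)/F(u,1)^2$ does not depend on $u$. For $F=o$, the ratio is always $\rho^{-2}$. For $F=1+o$, it is $17(1+\rho^{-2})/25$ at $u=0,2$ and $25/(4(1+\rho)^2)$ at $u=1$. These agree by the choice of $\rho$.

Thus $P_0\propto1$, $P_1\propto o$, and $P_*\propto1+o$ are Ising laws, and $P_*=(1-\tau)P_0+\tau P_1$ for some $\tau\in(0,1)$. Let $Z$ be uniform on $(0,1)$. The components $(P_*,P_1)$ with $m(z)=z$ give the same observations as $(P_0,P_1)$ with $m(z)=\tau+(1-\tau)z$. Both likelihood ratios increase with $o$, and the ECEs are $0$ and $\tau/2$.

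*(c)* Let $o=2^{s_1+s_2}$. Compare the components $P_0\propto1$, $P_1\propto o$ with $P_0'\propto2+o$, $P_1'\propto1+2o$. Every positive law on two spins is Ising, and $P_1'/P_0'\propto(3/2)^{(s_1+s_2)/2}$. So both pairs have shared couplings and positive orientation. The primed components lie strictly between the unprimed ones. With $Z$ uniform, $m'(z)=z$ therefore corresponds to an affine $m$ with $m(0)>0$.

*(d)* This case is a discrete analogue of the non-uniqueness in Pearson's (1894) five-moment problem. Let $t\in\{0,\dots,5\}$ count the positive answers. Consider pairs $(G_0,G_1)$ of polynomials in $t$ of degree at most two, such that $Q=G_1-G_0$ strictly increases on $\{0,\dots,5\}$. They form a convex open subset of $\mathbb R^6$. The Jacobian determinant of
$$(G_0,G_1)\mapsto\big(e^{G_0(t)}+e^{G_1(t)}\big)_{t=0}^5$$
has the sign of $\det[1,t,t^2,e^Q,te^Q,t^2e^Q]_{t=0}^5$.

Take $e^{Q(t)}=g(x+\eta t)$ with $x>0$ and small $\eta>0$. The sign is then that of the Wronskian of $1,\xi,\xi^2,g,\xi g,\xi^2g$ at $\xi=x$, provided it is nonzero. For $g=e^\xi$, the Wronskian is $4e^{3x}>0$. For $g=e^{\xi^2/2}$, it is
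$$2\det\big[g^{(3+i+j)}(x)\big]_{i,j=0}^2=2\det\begin{pmatrix}3x&3&15x\\3&15x&15\\15x&15&105x\end{pmatrix}+O(x^2)=-540x+O(x^2),$$
which is negative for small $x$.

An injective continuous map from a connected open subset of $\mathbb R^6$ to $\mathbb R^6$ has constant local degree, so its Jacobian cannot take both signs. Hence two distinct pairs have the same image. The corresponding laws $p(y,s)\propto e^{G_y(t(s))}$ have the same response law and different posteriors at some pattern $s^*$.

Multiply both laws by $e^{\tau\langle s^*,s\rangle}$ and renormalize. The response laws remain equal, and as $\tau\to\infty$ the prevalences approach the two different posteriors. Fix a large $\tau$, and let $f$ be constant and equal to the first prevalence. ∎

## E Estimation and Recalibration: Proofs

We use the following fact. If a $C^1$ map $F$ on an open set is injective with everywhere injective derivative, then $\|\theta-\theta'\|\le C\|F(\theta)-F(\theta')\|$ on each compact subset. Otherwise, take convergent sequences along which $\|F(\theta)-F(\theta')\|/\|\theta-\theta'\|\to0$. Injectivity makes their limits equal, and a limit of the normalized differences lies in the kernel of the derivative.

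**Proof of Lemma 1.** Orientation, relevance, and $\mu_0\ne\mu_1$ are open conditions. Theorems 1 and 2 give injectivity on the resulting open sets. It remains to check the derivatives.

In Setting I, $\dot R_\theta=0$ says that $\dot H+(\dot w\cdot s)\tanh(w\cdot s)$ is constant. After introducing the spin $s_0$, Lemma B.1(2) gives $\dot w=0$. Then $\dot H=0$.

In Setting II, $\dot R_\theta=0$ says that
$$(1-\mu_g)\dot P_0+\mu_g\dot P_1+\dot\mu_g(P_1-P_0)=0,\qquad g=0,1.$$
Since $\mu_0\ne\mu_1$, there are scalars with $\dot P_y=\lambda_y(P_1-P_0)$. Also $\dot P_y/P_y$ is quadratic. If $\lambda_y\ne0$, then $P_{1-y}/P_y$ is quadratic. This contradicts Lemma C.3(2), after reversing the first coordinate when $y=1$. Thus $\dot P_0=\dot P_1=0$, and then $\dot\mu_g=0$. ∎

**Proof of Theorem 3.** *Channel error.* Let group $g$ have probability $p_g>0$, count $n_g$, and response law $\bar R_g$. Given $n_g$, the expected value of $\|\widehat R_g-\bar R_g\|^2$ is at most $2/(n_g+1)$. Since $n_g$ is binomial,
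$$\mathbb E\|\widehat R_g-\bar R_g\|\le\sqrt{2/(n_{\rm ch}p_g)}.$$
In Setting I, minimality and Lemma 1 give, for $z$ in group $g$,
$$\|\widehat\theta_g-\theta(z)\|\le C\|\widehat R_g-R_z\|\le C\big(\|\widehat R_g-\bar R_g\|+L^{-1}\big).$$
Averaging over $z$ and the sample gives $C(\sqrt{L/n_{\rm ch}}+L^{-1})\le C\varepsilon_{\rm ch}$. In Setting II, the same argument gives $\mathbb E\|\widehat\theta-\theta\|\le C\varepsilon_{\rm ch}$.

By compactness and orientation, $\|\widehat D_z\|$ is bounded away from zero, so $|\widehat U|\le C$. Given $\mathcal D_{\rm ch}$, the bias of the corrected label is
$$\beta(z)=\mathbb E[\widehat U\mid Z=z]-m(z)=\frac{\big\langle(1-m(z))(P_{0,z}-\widehat P_{0,z})+m(z)(P_{1,z}-\widehat P_{1,z}),\,\widehat D_z\big\rangle}{\|\widehat D_z\|^2}.$$
The class-conditional laws are Lipschitz in $\theta$ on $\Theta$. Hence $\mathbb E|\beta(Z)|\le C\varepsilon_{\rm ch}$.

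*Sampling and binning error.* Given $\mathcal D_{\rm ch}$, the $\ell$th empirical bin moment has variance at most $CP(Z\in B_\ell)/n_{\rm ev}$. By Cauchy–Schwarz, the expected absolute deviations sum to at most $C\sqrt{M/n_{\rm ev}}$. The conditional means differ from the clean moments $r_\ell=\mathbb E[(m(Z)-Z)\mathbf 1(Z\in B_\ell)]$ by at most $\int|\beta|\,dP_Z$ in total.

Finally, $m$ is Lipschitz. In Setting I this follows from Lemma 1. Thus $m(z)-z$ varies by at most $C/M$ in each bin, and $0\le\operatorname{ECE}(f)-\sum_\ell|r_\ell|\le C/M$. The triangle inequality combines the three errors. ∎

**Proof of Proposition 3.** Let $\kappa_k$ be the $k$th derivative of $\log\cosh$, and write $w_j=\delta v_j$ for $j\ge1$. For $|S|\ge3$, Eq. (A.1) shows that the coefficient of $\prod_{j\in S}s_j$ in $\log R_\theta$ is $\delta^{|S|}\Psi_S(\delta,w_0,v)$. Here $\Psi_S$ is smooth, including at $\delta=0$, and
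$$\Psi_S(0,w_0,v)=\kappa_{|S|}(w_0)\prod_{j\in S}v_j.$$
With $t=\tanh w_0$, we have $\kappa_3=-2t(1-t^2)$, $\kappa_4=(6t^2-2)(1-t^2)$, and $\kappa_5=(16t-24t^3)(1-t^2)$. Hence
$$4\kappa_4^2-3\kappa_3\kappa_5=16(1-t^2)^2>0.\tag{E.1}$$

*Upper bound.* Let $\Psi=(\Psi_S)_{|S|\in\{3,4\}}$. We claim that $\Psi(0,\cdot)$ is injective with injective derivative on $\mathbb R\times(0,\infty)^5$.

At least one of $\kappa_3,\kappa_4$ is nonzero, and ratios of the corresponding coordinates of $\Psi$ give every $v_i/v_j$. It therefore suffices to treat the map $(w_0,\lambda)\mapsto(\lambda^3\kappa_3,\lambda^4\kappa_4)$ for $\lambda>0$. Its derivative is nonsingular by Eq. (E.1). The first coordinate determines the sign of $w_0$, including whether it is zero. On each open half-line, $\kappa_4/|\kappa_3|^{4/3}$ is strictly monotone by Eq. (E.1). So $w_0$, and then $\lambda$, is determined. This proves the claim.

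Thus $\Psi(0,\cdot)$ has a Lipschitz inverse on the convex set $[-1,1]\times[1,2]^5$. The perturbation $\Psi(\delta,\cdot)-\Psi(0,\cdot)$ has Lipschitz constant $O(\delta)$ there, so the same holds uniformly for small $\delta$. All response probabilities are bounded below on $\Theta_\delta$. It follows that
$$|w_0-w_0'|+\|v-v'\|\le C\delta^{-4}\|R_\theta-R_{\theta'}\|.$$
The same bound holds for $|\mu_\theta-\mu_{\theta'}|$, since $\mu_\theta=\sum_sR_\theta(s)\sigma(2w\cdot s)$. The minimum-distance estimator satisfies $\mathbb E\|R_{\widehat\theta}-R_\theta\|\le2n^{-1/2}$, which proves the upper bound.

*Lower bound.* For $\tau$ in a small fixed interval around $1/2$, take $w_0=\tau$ and $v_j=\frac32(\kappa_3(1/2)/\kappa_3(\tau))^{1/3}$. Let $H$ cancel the terms of degrees one and two in $\log\cosh(w\cdot s)$. Its coefficients are $O(\delta)$, so these parameters lie in $\Theta_\delta$.

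Along this path, $\Psi_S(0,\cdot)$ is constant for $|S|=3$. Hence $\partial_\tau R_\theta=O(\delta^4)$. On the other hand, $\partial_\tau\mu_\theta=2\sigma'(2\tau)+O(\delta)$ is bounded below. Two values of $\tau$ at distance $\Delta$ therefore give prevalences at least $c\Delta$ apart, and $n$-sample Kullback–Leibler divergence $O(n\delta^8\Delta^2)$. Apply Le Cam's two-point bound with $\Delta$ a small multiple of $\min\{1,\delta^{-4}n^{-1/2}\}$. ∎

**Proof of Proposition 4.** For a bin $h$ of positive probability, let $p_h$ be its probability and $m_h$ its prevalence. Let $q_h$ be its sample fraction, and let $u_h$ be the sum of its corrected labels divided by $n_{\rm rec}$. The projected-bin-mass lemma of Hanada and Futami (2026, Appendix E) states that
$$p_h|\widehat g_h-m_h|\le|u_h-p_hm_h|+|q_h-p_h|,$$
where $\widehat g_h$ is the projection of $u_h/q_h$ onto $[0,1]$, or any value in $[0,1]$ if the bin is empty.

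Grouping bins with equal outputs gives $\operatorname{ECE}(\widehat g\circ f)\le\sum_hp_h|\widehat g_h-m_h|$. The variance and bias bounds in the proof of Theorem 3 bound the expectation of this sum by $C(\sqrt{J/n_{\rm rec}}+\varepsilon_{\rm ch})$. For Lipschitz $m$ and equal-width bins, $|m(z)-m_h|\le C/J$ on bin $h$, which gives the second assertion. ∎
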